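# A Short Proof of the Exponential Convergence of Deep Operator Networks for Elliptic Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcati and Schwab showed that the coefficient-to-solution map of a periodic diffusion equation with analytic data is approximated to accuracy $\varepsilon$ in $H^1$ by ReLU operator networks (ONets) of size polylogarithmic in $1/\varepsilon$. We give a short, self-contained proof of their theorem, including all its bounds on depth, size and number of sampling points.

The proof uses one contraction and one emulation lemma. The contraction gives both the regularity of the solutions and a convergent discretization. The lemma gives both networks: the branch squares a matrix repeatedly, and the trunk repeatedly doubles the degree of a list of monomials. In dimension $d$, the bound on the branch size improves from $\mathcal O(|\log\varepsilon|^{3d+2}(\log|\log\varepsilon|)^2)$ to $\mathcal O(|\log\varepsilon|^{3d+1}\log|\log\varepsilon|)$.

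**Key words.** Operator networks, ReLU networks, exponential convergence, elliptic PDEs, repeated squaring

**AMS subject classifications.** 35J15, 65N35, 68T07

## 1. Introduction

Operator networks are widely used as surrogates for the solution maps of partial differential equations (PDEs); see [9, 15]. A basic theoretical question is how large such a network must be to reach a given accuracy. For the equation $-\nabla\cdot(a\nabla u)=f$ on the torus, with analytic $a$ and $f$, Marcati and Schwab [10, Theorem 5.7] proved that polylogarithmically many weights and point values of $a$ suffice. This paper gives an elementary proof of that theorem. It assumes only basic facts about Fourier series, Hilbert spaces and holomorphic functions of one variable.

### 1.1. Existing Results

The branch and trunk architecture is due to Chen and Chen [2], and its deep version to Lu et al. [9]. Within this architecture, the proof in [10] emulates a Legendre–Galerkin method with Gauss–Lobatto quadrature. It imports four substantial results:

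- analytic elliptic regularity, with constants uniform in $a$;
- the error analysis of spectral methods with quadrature;
- the matrix inversion network of Kutyniok, Petersen, Raslan and Schneider [8];
- the $H^1$ emulation of Legendre polynomials by Opschoor, Schwab and Zech [13].

These are linked by a preconditioning step, eigenvalue bounds, an inverse inequality, and a comparison of $L^2$ norms with coefficient norms.

A second line of work starts from the Richardson iteration preconditioned by the Laplacian [3]. Kovachki, Lanthaler and Mishra [7] emulate its Fourier–Galerkin version by Fourier neural operators with smooth activation, and obtain algebraic rates. Recent emulations of Richardson iterations include [4, 6].

The closest later work is again by Marcati and Schwab [11], who unroll a Richardson iteration into a ReLU network. Their argument covers polytopes and gives another route to exponential rates on the torus. It avoids matrix inversion, but relies on $N$-width bounds from analytic regularity theory and on a separate construction of the decoder. Unrolling also places on the order of $|\log\varepsilon|$ approximate products in series. With the usual product network this costs depth of order $|\log\varepsilon|^2$, whereas the theorem in [10] asserts depth $\mathcal O(|\log\varepsilon|\log|\log\varepsilon|)$.

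### 1.2. Contributions

Theorem 5.3 below is the main theorem of [10], under the same hypotheses and with a smaller bound on the branch size. Three observations shorten the proof.

1. The solution is the fixed point of a contraction, which remains a contraction under small complex perturbations of $a$. Perturbing $a$ by a complex translation proves regularity. Perturbing it by interpolation proves convergence of the discrete scheme. No regularity theory, Strang lemma or width estimate is needed.
2. The $N$th iterate is a column of the $N$th power of a matrix that is affine in the samples of $a$. Hence $\log_2N$ squarings replace both matrix inversion and unrolling.
3. The trunk only has to output monomials, because any change of basis can be placed in the last layer of the branch. Both networks then consist of $\mathcal O(\log N)$ rounds of multiplications, and a single lemma emulates both.

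The contribution is this arrangement; the individual devices are known. The discrete iteration is essentially that of [7]. Proving analyticity through a translation parameter is the "parameter trick" of [1, 5]. Repeated squaring appears inside the inversion network of [8], and polynomials are built from trees of products in [12, 13]. The product network is Yarotsky's [17], with the derivative bound of Schwab and Zech [16]. We prove everything we use from these sources.

### 1.3. Structure of this paper

Section 2 states the problem and its fixed-point form. Section 3 defines the networks and proves the emulation lemma. Section 4 treats regularity and discretization, and Section 5 proves the main theorem. Section 6 covers the other equations considered in [10], and Section 7 concludes.

### 1.4. Notation

Let $d\in\mathbb N$, $Q=(0,1)^d$ and $\Omega=(\mathbb R/\mathbb Z)^d$. For $k\in\mathbb Z^d$ we write $e_k(x)=e^{2\pi\mathrm i k\cdot x}$ and $\widehat v(k)=\int_Q v\,e_{-k}$. For $\nu\in\mathbb N_0^d$, $|\nu|$ is the total degree of $x^\nu$. The set $\mathrm{Hol}(\Omega;A)$ consists of the real analytic $v:\Omega\to\mathbb R$ with $\|v\|_{W^{m,\infty}(Q)}\le A^{m+1}m!$ for all $m\in\mathbb N_0$.

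For Lipschitz functions on $\overline Q$ we put
$$\|v\|_*=\|v\|_{L^\infty(Q)}+\operatorname{Lip}(v).$$
Then $\|vw\|_*\le\|v\|_*\|w\|_*$ and $\|x^\nu\|_*\le 1+|\nu|$. For real $v$ we have $\|v\|_{H^1(Q)}\le\|v\|_*$. On constant functions, $\|\cdot\|_*$ is the absolute value.

The constants $C,c>0$ may change from line to line. They depend only on $d$ and on the numbers $A,a_{\min},a_{\max}$ introduced next.

## 2. Problem formulation

Fix $A>0$ and $0<a_{\min}\le a_{\max}$, a source $f\in\mathrm{Hol}(\Omega;A)$ of mean zero, and a set of coefficients
$$\mathcal D\subset\{a\in\mathrm{Hol}(\Omega;A):\ a_{\min}\le a\le a_{\max}\}.$$
Using the same $A$ for $f$ and $\mathcal D$ is no restriction.

Let $X$ be the space of complex-valued functions in $H^1(\Omega)$ of mean zero, with scalar product $\langle w,v\rangle=\int_Q\nabla w\cdot\nabla\bar v$. By Parseval's identity, $|\widehat v(k)|\le\|v\|_X$ and $\|v\|_{H^1(Q)}\le2\|v\|_X$ for $v\in X$. The map to be approximated sends $a\in\mathcal D$ to the solution $u^a\in X$ of
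$$\int_Q a\nabla u^a\cdot\nabla\bar v=\int_Q f\bar v\qquad\forall v\in X.\tag{2.1}$$

For complex-valued $b\in L^\infty(\Omega)$, define bounded linear operators $T_b:X\to X$ and $G:L^\infty(\Omega)\to X$ by
$$\langle T_bw,v\rangle=\int_Q\Big(1-\frac b{a_{\max}}\Big)\nabla w\cdot\nabla\bar v,\qquad\langle Gg,v\rangle=\frac1{a_{\max}}\int_Qg\bar v.$$
Then (2.1) is equivalent to
$$u^a=T_au^a+Gf.\tag{2.2}$$
The map $b\mapsto T_b$ is affine, and
$$\|T_b-T_{b'}\|\le\|b-b'\|_{L^\infty}/a_{\max}.\tag{2.3}$$
For $a\in\mathcal D$ we have $\|T_a\|\le1-a_{\min}/a_{\max}$. Therefore
$$\|b-a\|_{L^\infty}\le\frac{a_{\min}}2\quad\Longrightarrow\quad\|T_b\|\le\theta:=1-\frac{a_{\min}}{2a_{\max}}<1.\tag{2.4}$$
In particular, (2.2) has the unique solution $u^a=\sum_{m\ge0}T_a^mGf$. It is real-valued, and $\|u^a\|_X\le C$.

## 3. Neural operator networks

### 3.1. Feed forward neural network

We use the conventions of [10, 14]. A neural network (NN) $\Phi$ is a list of affine maps $W_1,\dots,W_L$. Its realization is
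$$\mathrm R(\Phi)=W_L\circ\operatorname{ReLU}\circ\,W_{L-1}\circ\cdots\circ\operatorname{ReLU}\circ\,W_1,$$
where $\operatorname{ReLU}(t)=\max\{0,t\}$ acts on each component. Its depth is $\mathrm L(\Phi)=L$. Its size $\mathrm M(\Phi)$ is the number of nonzero entries in the matrices and bias vectors of $W_1,\dots,W_L$.

### 3.2. Operator networks

An ONet consists of points $x_1,\dots,x_{n_{\rm q}}\in\overline Q$, a branch NN $\Phi^{\rm br}$ from $\mathbb R^{n_{\rm q}}$ to $\mathbb R^{n_{\rm b}}$, and a trunk NN $\Phi^{\rm tr}$ from $\mathbb R^d$ to $\mathbb R^{n_{\rm b}}$. With the encoder $\mathcal E(a)=(a(x_1),\dots,a(x_{n_{\rm q}}))$, its output is
$$u^a_{\rm NN}(x)=\mathrm R(\Phi^{\rm br})(\mathcal E(a))\cdot\mathrm R(\Phi^{\rm tr})(x).\tag{3.1}$$

### 3.3. Operations on neural networks

#### 3.3.1. Concatenation and parallelization

Any number of NNs can be composed by inserting $y=\operatorname{ReLU}(y)-\operatorname{ReLU}(-y)$ at each interface [14]. The depths add. Only the first and last layer of each NN are doubled, so the size is at most four times the sum of the sizes.

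NNs of equal depth can also be run side by side, each reading some coordinates of a common input, and their outputs can be summed in disjoint groups. The depth is unchanged, and the size is at most the sum of the sizes.

#### 3.3.2. Emulation of products

**Lemma 3.1** ([16, 17]). *For $m\in\mathbb N$ and $R>0$ there is an NN of depth and size at most $Cm$ whose realization $\Pi:\mathbb R^2\to\mathbb R$ satisfies*
$$\|\Pi(v,w)-vw\|_*\le2R^22^{-m}$$
*for all real functions $v,w$ with $\|v\|_*,\|w\|_*\le R$.*

*Proof.* Let $h(t)=2\operatorname{ReLU}(t)-4\operatorname{ReLU}(t-\frac12)$ be the tent map of $[0,1]$, and let $h_j$ be its $j$th iterate. Put
$$q(t)=|t|-\sum_{j=1}^m4^{-j}h_j(|t|),\qquad t\in[-1,1].$$
One computes $q(t)$ from $(|t|,|t|)$ by the $m$ steps $(y,z)\mapsto(h(y),z-4^{-j}h(y))$. Thus $q$ is realized with depth and size at most $Cm$.

On $[0,1]$ we have $t-t^2=\frac14h(t)+\frac14\big(h(t)-h(t)^2\big)$. Iterating this identity gives
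$$q(t)-t^2=4^{-m}\big(h_m(|t|)-h_m(|t|)^2\big).$$
The right-hand side vanishes at $0$ and is $2^{-m}$-Lipschitz on $[-1,1]$. Hence $\|q(v)-v^2\|_*\le2^{-m}$ whenever $\|v\|_*\le1$. Now take
$$\Pi(y,z)=R^2q\Big(\frac{y+z}{2R}\Big)-R^2q\Big(\frac{y-z}{2R}\Big).\qquad\square$$

A *product layer* is a map between Euclidean spaces each of whose components is a sum of products $y_iy_l$ of two input coordinates.

**Lemma 3.2.** *Let $F_1,\dots,F_J$ be composable product layers containing $s$ products in total. Let $B\ge1$, $\delta\in(0,1)$ and*
$$m=\big\lceil\log_2(1/\delta)+(J+2)\log_2(4sB)\big\rceil.$$
*There is an NN $\Phi$ with $\mathrm L(\Phi)\le CJm$ and $\mathrm M(\Phi)\le Csm$ that has the following property. Let $\mathbf v_0$ be any vector of real Lipschitz functions on $\overline Q$, and put $\mathbf v_j=F_j(\mathbf v_{j-1})$. If all components of $\mathbf v_0,\dots,\mathbf v_J$ have $\|\cdot\|_*$-norm at most $B$, then all components of $\mathrm R(\Phi)(\mathbf v_0)-\mathbf v_J$ have $\|\cdot\|_*$-norm at most $\delta$.*

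*Proof.* Replace every product by the NN of Lemma 3.1 with $R=2B$. The depth and size bounds follow from Section 3.3.1.

Put $\eta=8B^22^{-m}$, so that $(4sB)^J\eta\le\delta$. Let $E_j$ be the largest $\|\cdot\|_*$-error of a component after $j$ layers. We show by induction that $E_j\le(4sB)^j\eta$, starting from $E_0=0$.

If the bound holds for $j-1$, then $E_{j-1}\le1$. The computed inputs $\tilde v,\tilde w$ of a product $vw$ in layer $j$ therefore have norm at most $2B$, and
$$\|\Pi(\tilde v,\tilde w)-vw\|_*\le\eta+\|\tilde v-v\|_*\|\tilde w\|_*+\|v\|_*\|\tilde w-w\|_*\le\eta+3BE_{j-1}.$$
Thus $E_j\le s(\eta+3BE_{j-1})\le(4sB)^j\eta$. $\square$

## 4. Regularity and polynomial approximation

We apply (2.4) twice, first to a complex translate of $a$ and then to its trigonometric interpolant.

### 4.1. Regularity

**Lemma 4.1.** *For all $a\in\mathcal D$ and $k\in\mathbb Z^d$,*
$$|\widehat a(k)|+|\widehat{u^a}(k)|\le Ce^{-c|k|_\infty}.$$

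*Proof.* Choose $j$ with $|k_j|=|k|_\infty$, and let $\rho=\min\{1/(2A),\,a_{\min}/(4A^2)\}$. For $v\in\{a,f\}$ and complex $z$ with $|z|<\rho$, put
$$v_z=\sum_{m\ge0}\frac{z^m}{m!}\,\partial_j^mv.$$
The $m$th term has $L^\infty$ norm at most $A(A\rho)^m$. So $z\mapsto v_z\in L^\infty(\Omega)$ is holomorphic, and $\|v_z-v\|_{L^\infty}\le2A^2\rho\le a_{\min}/2$. By (2.4), the series
$$u_z=\sum_{m\ge0}T_{a_z}^mGf_z$$
converges uniformly on the disc $|z|<\rho$. Hence $z\mapsto u_z\in X$ is holomorphic, and $\|u_z\|_X\le C$.

For real $z$, Taylor's theorem shows that $a_z$ and $f_z$ arise from $a$ and $f$ by the translation $x_j\mapsto x_j+z$. By uniqueness in (2.1), $u_z$ is then the same translate of $u=u^a$. For $v\in\{a,u\}$ we therefore have
$$\widehat{v_z}(k)=e^{2\pi\mathrm ik_jz}\,\widehat v(k)$$
for real $z$, and by the identity theorem on the whole disc. The left-hand side is bounded by $C$. Taking $z=\pm\mathrm i\rho/2$ gives $|\widehat v(k)|\le Ce^{-\pi\rho|k_j|}$. $\square$

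### 4.2. Trigonometric polynomials and interpolation

For $N\in\mathbb N$, let $\Lambda=\{-N,\dots,N\}^d$ and $n=(2N+1)^d$. Let $x_1,\dots,x_n$ be the points of the grid $\frac1{2N+1}\{0,\dots,2N\}^d$, and let $\mathcal E$ be the corresponding encoder. Fourier truncation and interpolation are given by
$$P_Nv=\sum_{k\in\Lambda}\widehat v(k)e_k,\qquad I_Nv=\sum_{k\in\Lambda}\Big(\frac1n\sum_{l=1}^nv(x_l)e_{-k}(x_l)\Big)e_k.$$
The operator $P_N$ is an orthogonal projection in $X$. The function $I_Na$ is real and depends linearly on $\mathcal E(a)$.

For every $k\in\mathbb Z^d$ we have $I_Ne_k=e_{k'}$, where $k'\in\Lambda$ is congruent to $k$ modulo $2N+1$. Lemma 4.1 thus gives, for all $a\in\mathcal D$,
$$\|a-I_Na\|_{L^\infty}+\|u^a-P_Nu^a\|_X\le\sum_{k\notin\Lambda}\Big(2|\widehat a(k)|+2\pi|k|_2\,|\widehat{u^a}(k)|\Big)\le Ce^{-cN}.\tag{4.1}$$
By (2.4), there is $N_0\ge2$, independent of $a$, such that $\|T_{I_Na}\|\le\theta$ for $N\ge N_0$. We discretize (2.2) by the iteration
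$$w_0=0,\qquad w_{t+1}=P_N(T_{I_Na}w_t+Gf).\tag{4.2}$$

**Lemma 4.2.** *For all $a\in\mathcal D$ and $N\ge N_0$, we have $\|u^a-w_N\|_X\le Ce^{-cN}$.*

*Proof.* Write $u=u^a$. By (2.2) and (4.2),
$$u-w_{t+1}=P_NT_{I_Na}(u-w_t)+P_N(T_a-T_{I_Na})u+(u-P_Nu).$$
With (2.3) and (4.1), this gives $\|u-w_{t+1}\|_X\le\theta\|u-w_t\|_X+Ce^{-cN}$. Hence
$$\|u-w_N\|_X\le\theta^N\|u\|_X+\frac{Ce^{-cN}}{1-\theta}.\qquad\square$$

The iterates are real-valued elements of $P_NX$. An $X$-orthonormal basis $\varphi_1,\dots,\varphi_{n-1}$ of this space is formed by the real and imaginary parts of
$$\frac{e_k}{\sqrt2\,\pi|k|_2},\tag{4.3}$$
where one $k$ is taken from each pair $\pm k$ in $\Lambda\setminus\{0\}$. We write $\mathbf w_t\in\mathbb R^{n-1}$ for the coordinate vector of $w_t$ in this basis.

## 5. NN approximation

Throughout this section, $N\ge N_0$ is a power of two.

### 5.1. Branch network

**Proposition 5.1.** *There is an NN $\Phi^{\rm it}$ with*
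$$\mathrm L(\Phi^{\rm it})\le CN\log N,\qquad\mathrm M(\Phi^{\rm it})\le CN^{3d+1}\log N,$$
*such that, for every $a\in\mathcal D$, the vector $\tilde{\mathbf w}=\mathrm R(\Phi^{\rm it})(\mathcal E(a))$ satisfies $|\tilde{\mathbf w}-\mathbf w_N|_\infty\le2^{-N}$ and $|\tilde{\mathbf w}|_\infty\le C$.*

*Proof.* Put $\mathbf T_{il}=\langle T_{I_Na}\varphi_l,\varphi_i\rangle$ and $\mathbf g_i=\langle Gf,\varphi_i\rangle$. Then (4.2) reads $\mathbf w_{t+1}=\mathbf T\mathbf w_t+\mathbf g$. Consequently, the real $n\times n$ matrix
$$\mathbf K=\begin{pmatrix}\mathbf T&\mathbf g\\0&1\end{pmatrix}\qquad\text{has the powers}\qquad\mathbf K^t=\begin{pmatrix}\mathbf T^t&\mathbf w_t\\0&1\end{pmatrix}.$$
Since $\|\mathbf T\|_2\le\theta$, all entries of all these powers are bounded by $B=\max\{1,\|Gf\|_X/(1-\theta)\}$.

The matrix $\mathbf K$ is affine in $\mathcal E(a)$, so one layer of size at most $n^3+n^2$ computes it. Squaring an $n\times n$ matrix is a product layer with $n^3$ products, and $J=\log_2N$ squarings turn $\mathbf K$ into $\mathbf K^N$.

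Apply Lemma 3.2 with $s=Jn^3$ and $\delta=2^{-N}$, regarding the entries of $\mathbf K$ as constant functions. The resulting NN does not depend on $a$. We have $m\le N+C(\log N)^2\le CN$, which gives the stated depth and size. A final layer selects the first $n-1$ entries of the last column. $\square$

### 5.2. Trunk network

**Proposition 5.2.** *There are an NN $\Phi^{\rm tr}$ with $n_{\rm b}\le CN^d$ outputs and a matrix $\boldsymbol\Gamma\in\mathbb R^{(n-1)\times n_{\rm b}}$ such that*
$$\mathrm L(\Phi^{\rm tr})\le CN\log N,\qquad\mathrm M(\Phi^{\rm tr})\le CN^{d+1},$$
*and the functions $\tilde\varphi_i=[\boldsymbol\Gamma\,\mathrm R(\Phi^{\rm tr})]_i$ satisfy $\|\varphi_i-\tilde\varphi_i\|_{H^1(Q)}\le2^{-N}$ for $i=1,\dots,n-1$.*

*Proof.* Choose $p=2^J$ with $38dN\le p<76dN$, and let $\mathbf v_j=(x^\nu)_{|\nu|\le2^j}$ for $0\le j\le J$. The vector $\mathbf v_0=(1,x_1,\dots,x_d)$ is affine in $x$. Every entry of $\mathbf v_j$ is a product of two entries of $\mathbf v_{j-1}$. So $\mathbf v_J$ results from $J$ product layers with
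$$s\le\sum_{j=1}^J(2^j+1)^d\le Cp^d$$
products in total.

Apply Lemma 3.2 with $B=1+p$ and $\delta=2^{-p}$, so that $m\le Cp$. We obtain an NN $\Phi^{\rm tr}$ of the stated depth and size. Its outputs $\psi_\nu$, $|\nu|\le p$, number at most $(p+1)^d$ and satisfy $\|x^\nu-\psi_\nu\|_*\le2^{-p}$.

Set $\psi_\nu=0$ for $|\nu|>p$. Since $\|x^\nu\|_*\le2^{|\nu|}$, the bound $\|x^\nu-\psi_\nu\|_*\le2^{-p}4^{|\nu|}$ holds for every $\nu\in\mathbb N_0^d$. For $k\in\Lambda$, the Taylor series of $e_k$ now gives
$$\Big\|e_k-\sum_{|\nu|\le p}\frac{(2\pi\mathrm ik)^\nu}{\nu!}\psi_\nu\Big\|_*\le2^{-p}\sum_{\nu\in\mathbb N_0^d}\frac{|(8\pi k)^\nu|}{\nu!}\le2^{-p}e^{8\pi dN}\le2^{-N},$$
where we used $e^{8\pi}<2^{37}$. Take real and imaginary parts and divide by $\sqrt2\,\pi|k|_2\ge1$, as in (4.3). The resulting coefficients of the $\psi_\nu$ are the rows of $\boldsymbol\Gamma$. $\square$

### 5.3. Operator network expression rates

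**Theorem 5.3.** *Let $\mathcal D$ and $f$ be as in Section 2. For each $\varepsilon\in(0,1)$ one can find*

- *(a) integers $n_{\rm b},n_{\rm q}\in\mathbb N$,*
- *(b) sampling points $x_1,\dots,x_{n_{\rm q}}\in\overline Q$,*
- *(c) a branch NN $\Phi^{\rm br}_\varepsilon$ from $\mathbb R^{n_{\rm q}}$ to $\mathbb R^{n_{\rm b}}$ and a trunk NN $\Phi^{\rm tr}_\varepsilon$ from $\mathbb R^d$ to $\mathbb R^{n_{\rm b}}$,*

*with the following properties.*

*(i) $n_{\rm b},n_{\rm q}\le C(1+|\log\varepsilon|^d)$.*

*(ii) The output (3.1) satisfies*
$$\sup_{a\in\mathcal D}\|u^a-u^a_{\rm NN}\|_{H^1(Q)}\le\varepsilon.$$

*(iii) As $\varepsilon\downarrow0$,*
$$\mathrm L(\Phi^{\rm br}_\varepsilon)=\mathcal O\big(|\log\varepsilon|\log|\log\varepsilon|\big),\qquad\mathrm M(\Phi^{\rm br}_\varepsilon)=\mathcal O\big(|\log\varepsilon|^{3d+1}\log|\log\varepsilon|\big),$$
$$\mathrm L(\Phi^{\rm tr}_\varepsilon)=\mathcal O\big(|\log\varepsilon|\log|\log\varepsilon|\big),\qquad\mathrm M(\Phi^{\rm tr}_\varepsilon)=\mathcal O\big(|\log\varepsilon|^{d+1}\big).$$

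*Proof.* Let $N\ge N_0$ be a power of two, to be fixed below. Take the $n_{\rm q}=n$ grid points of Section 4.2 and the trunk of Proposition 5.2. Let the branch be $\Phi^{\rm it}$ followed by the linear map $\boldsymbol\Gamma^\top$. Then
$$u^a_{\rm NN}=(\boldsymbol\Gamma^\top\tilde{\mathbf w})\cdot\mathrm R(\Phi^{\rm tr})=\sum_{i=1}^{n-1}\tilde{\mathbf w}_i\,\tilde\varphi_i.$$

**Error estimate.** We have
$$u^a-u^a_{\rm NN}=(u^a-w_N)+\sum_{i=1}^{n-1}(\mathbf w_N-\tilde{\mathbf w})_i\,\varphi_i+\sum_{i=1}^{n-1}\tilde{\mathbf w}_i\,(\varphi_i-\tilde\varphi_i).$$
Lemma 4.2, Propositions 5.1 and 5.2, and $\|\varphi_i\|_{H^1(Q)}\le2$ give
$$\|u^a-u^a_{\rm NN}\|_{H^1(Q)}\le Ce^{-cN}+Cn2^{-N}\le C_0e^{-c_0N},$$
with $C_0,c_0>0$ independent of $a$ and $N$. Let $N\ge N_0$ be the smallest power of two with $C_0e^{-c_0N}\le\varepsilon$. This proves (ii).

**Depth and size bounds.** Our choice satisfies $N\le C(1+|\log\varepsilon|)$, which gives (i). Appending $\boldsymbol\Gamma^\top$ costs one layer, at most $CN^{2d}$ further weights, and a constant factor in the size. So (iii) follows from Propositions 5.1 and 5.2. $\square$

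**Remark 5.4.** As in [10], the theorem counts weights and does not restrict their magnitude. The entries of $\boldsymbol\Gamma$ can be large. They are bounded by $e^{2\pi dN}$, hence by a polynomial in $1/\varepsilon$.

## 6. Generalizations

The result of [10] on parametric coefficients is deduced there from the main theorem by composition, and that deduction applies unchanged to Theorem 5.3. The other two extensions in [10, Section 6] concern the following problems.

- *Anisotropic diffusion-reaction:* $Y=H^1(\Omega)$, $a=(\mathbf A,\mu)$, and $\mathfrak b^a(w,v)=\int_Q\big((\mathbf A\nabla w)\cdot\nabla\bar v+\mu w\bar v\big)$.
- *Linear elastostatics:* $Y=X^d$, $a$ is a fourth-order tensor field, and $\mathfrak b^a(w,v)=\int_Q(a\,\nabla^{\rm s}w):\nabla^{\rm s}\bar v$, where $\nabla^{\rm s}$ is the symmetric gradient.

In each case $u^a\in Y$ solves $\mathfrak b^a(u^a,v)=\int_Qf\cdot\bar v$ for all $v\in Y$. As in [10], the entries of $f$ and of all admissible $a$ lie in some $\mathrm{Hol}(\Omega;A)$. The admissible forms are Hermitian and satisfy
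$$\alpha\|v\|_Y^2\le\mathfrak b^a(v,v)\le\beta\|v\|_Y^2$$
with fixed $\alpha,\beta>0$.

**Corollary 6.1.** *The conclusions of Theorem 5.3 hold for both problems. Here the encoder samples every entry of $a$, and in elastostatics the branch returns one coefficient vector for each displacement component.*

*Proof.* Define $T_b$ and $G$ by
$$\langle T_bw,v\rangle_Y=\langle w,v\rangle_Y-\beta^{-1}\mathfrak b^b(w,v),\qquad\langle Gg,v\rangle_Y=\beta^{-1}\int_Qg\cdot\bar v.$$
The map $b\mapsto T_b$ is affine and Lipschitz on $L^\infty$. For admissible $a$, the operator $T_a$ is self-adjoint with spectrum in $[0,1-\alpha/\beta]$. So (2.2)–(2.4) hold with other constants.

Translating the data translates the solution, and $P_N$ is an orthogonal projection in $Y$. Hence the proofs of Lemmas 4.1 and 4.2 apply entry by entry, after adjusting $\rho$ and $N_0$.

Finally, $P_NY$ has dimension at most $dn$. It has an orthonormal basis of functions $\lambda\operatorname{Re}e_k$ and $\lambda\operatorname{Im}e_k$ with $k\in\Lambda$ and $0<\lambda\le1$, multiplied by coordinate vectors in the case of elastostatics. Section 5 uses no other property of the problem. $\square$

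## 7. Conclusions

The exponential expression rate of [10] follows from a contraction that is stable under perturbations of the coefficient, together with the emulation of logarithmically many product layers. Periodicity enters through translation invariance and the Fourier basis. The argument therefore does not cover the polytopes treated in [11], where corner and edge singularities occur. We do not claim that the exponent $3d+1$ is optimal.
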